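# Holding Out: Protection Levels and Geometric Release Dates in a Mean Field Game of Ticket Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean field ticket pricing game of Aydın, Parmaksız and Sircar, a seller can suspend sales by quoting a price at which nobody buys. We ask whether sellers hold tickets back in this way, even though customers' tastes never change. We treat the undiscounted game over a long season with scarce inventories, for a class of smooth demand curves with a finite choke price that includes the original linear one. We show that the randomness of individual sales makes the choke price rise like the inverse of the remaining time $\tau$. Its strength is measured by an explicit number $\kappa$, and there is a sharp transition at $\kappa=1$. For $\kappa<1$, the number of tickets held back is bounded. For $\kappa>1$, it grows like $\log\tau$, and the dates at which tickets are released form an asymptotically geometric sequence. The ratio depends only on $\kappa$ and equals $\exp(2\pi/\sqrt{\kappa-1}+O(1))$ near the threshold. Linear demand always has $\kappa<1$. At every positive level of competition, however, demand curves arbitrarily close to it can have $\kappa>1$.

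## 1 Introduction

Airline revenue management began with the protection level: a number of seats that are kept off sale until later. In [Littlewood (1972), 15] and [Belobaba (1989), 2], seats are protected because the customers who come later pay more. Without such a difference, the motive seems to disappear. Under stationary demand, the monopolist of [Gallego and van Ryzin (1994), 12] raises prices when stock is short, but never turns every customer away.

This paper asks whether competition alone can create a protection level. The setting is the mean field game of [Aydın et al. (2025), 1], in which a continuum of firms with discrete inventories control their sales intensities until a deadline. Their intensity is the positive part of a linear function. They prove existence and uniqueness for weak competition, in a regime where the positive part can be dropped. We ask when it is active, at which inventory levels, and until what date.

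The mechanism is the following. Chance spreads out the inventories of the large firms. As a result, their total sales rate falls at a rate of order $\tau^{-2}$, where $\tau$ is the remaining time, and the market improves for everyone else. A firm with few tickets weighs this improvement against the risk of not selling. Both effects scale in the same way with $\tau$, so the outcome depends on a constant $\kappa$, which we compute. If $\kappa>1$, every firm with a bounded inventory stays out of the market until a bounded time before departure, however long the season.

Price trends for a monopolist were studied with martingale methods by [Xu and Hopp (2009), 18], where the trend comes from a changing willingness to pay. Competition among finitely many firms is analyzed through a deterministic approximation in [Gallego and Hu (2014), 11]. Stochastic oligopolies are treated in [Martínez-de-Albéniz and Talluri (2011), 16] and [Betancourt et al. (2024), 4], where a firm's pricing responds to the scarcity of a rival's stock. Our firms cannot affect any rival's stock, and our effect is invisible in the deterministic approximation.

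Among mean field models, [Donnelly and Li (2022), 9] observe numerically that the mean quote rises as firms sell, and later falls. A similar pattern is computed in [1]. Overselling and cancellations were added to the model of [1] by [Chen and Nakano (2026), 8], who prove existence at any level of competition and find that overselling penalties can shut down sales. We have no such penalties. To our knowledge, the rate of the price rise, the threshold and the law of the release dates are new.

We borrow several ideas. The threshold is Kneser's constant for the inverse-square potential [Kneser (1893), 14]. That potential also produces the geometric spectrum of [Efimov (1970), 10]; see [Ovdat and Akkermans (2019), 17]. Our ratio is determined by an infinite nonlinear chain of equations, and is not given by a single linear one. The proofs use a discrete Oleinik estimate as in [Brenier and Osher (1988), 6], the comparison of sales rates with inventory per unit of remaining time as in [Jasin (2014), 13], and the sliding method of [Berestycki and Nirenberg (1991), 3].

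Section 2 describes the game and states the results. Section 3 works out examples, including the average fare in the linear model, and Section 4 concludes. Appendix A derives the demand system. The proofs are in Appendices B and C.

## 2 A Mean Field Game with Closed Sales

### 2.1 Model Dynamics

There is a unit mass of firms, of which $m_k(t)$ hold $k$ tickets at time $t\in[0,T]$. Firms maximize expected revenue without discounting, and unsold tickets are worthless. A firm that has stock and quotes the price $p$ sells single tickets with intensity

$$
\lambda=f^{-1}\big((\alpha(t)-p)^+\big),\qquad \alpha(t)=1-\epsilon Q(t). \tag{2.1}
$$

Here $Q$ is the total sales rate, $\epsilon>0$ measures competition, and $\alpha$ is the choke price. The model of [1] is the case $f(\lambda)=\lambda$; see Appendix A.

Define

$$
g(\lambda)=(\lambda f(\lambda))',\qquad H(z)=\max_{\lambda\ge0}\lambda\,(z-f(\lambda)),\qquad h(z)=H'(z)=g^{-1}(z^+).
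$$

Write $\Delta V_k=V_k-V_{k-1}$. An *equilibrium* is a solution of the HJB–Kolmogorov system

$$
\begin{aligned}
&V_k'+H(z_k)=0,\qquad z_k=\alpha-\Delta V_k,\qquad \lambda_k=h(z_k), && k\ge1,\\
&m_k'=\lambda_{k+1}m_{k+1}-\lambda_km_k, && k\ge 0,\\
&\alpha=1-\epsilon\textstyle\sum_k m_k\lambda_k,
\end{aligned}\tag{2.2}
$$

with $\alpha$ continuous, $V_0\equiv0$, $V_k(T)=0$ and $m_k(0)=M_k$. We set $z_0=-\infty$ and $\lambda_0=0$. The price $p_k=\alpha-f(\lambda_k)$ is optimal by the usual verification argument [Brémaud (1981), 5].

Level $k\ge1$ is *closed* at time $t$ if $z_k(t)\le0$, and *open* otherwise. A firm at a closed level has tickets but sells none. We measure the remaining time by

$$
\tau=1+T-t .
$$

### 2.2 Demand Curves and Inventories

We make three assumptions.

**(A1) Demand.** We have $f\in C^4([0,\infty))$, $f(0)=0$, and $(\lambda g'(\lambda))'>0$ on $[0,\infty)$.

This implies that $g'>0$, that $f$ and $g$ increase to infinity, and that $f\le g$. We put
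$$
\gamma=g'(0),\qquad \rho(\lambda)=\frac{(\lambda g'(\lambda))'}{g'(\lambda)}>0 .
$$

**(A2) Inventories.** The *large* firms start with $\lceil qT\rceil$ tickets, where $q$ is distributed according to a measure $\nu$. This measure has mass $|\nu|\in(0,1]$ and compact support in $(0,\infty)$. The remaining, *small*, firms start with at most $J$ tickets each.

**(A3) Scarcity.** We have $g(q_+)+\epsilon\int q\,d\nu<1$, where $q_+=\max\operatorname{supp}\nu$.

The last condition says that the inventory constraint of every large firm binds in the deterministic approximation. The key constant is

$$
\kappa=\frac{\epsilon\int\rho(q)\,d\nu(q)}{\gamma\left(1+\epsilon\int d\nu(q)/g'(q)\right)} . \tag{2.3}
$$

Throughout, $C$, $c$ and $T_0$ denote positive constants that depend only on $f,\epsilon,\nu,J$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $T\ge T_0$, in the inventories of the small firms, and in the choice of equilibrium.

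### 2.3 Main Results

The first statement shows that closed levels have the structure of a protection level.

**Proposition 2.1.** *Assume (A1). For every $T>0$ and every finitely supported $M$, an equilibrium exists. In every equilibrium, $\alpha$ is Lipschitz, $0<\alpha\le1$, and $z_k(t)$ is nondecreasing in both $k$ and $t$. Moreover, for all $k\ge1$ and almost every $t$,*

$$
0\le k\,\Delta V_k\le H(1)\,\tau,\qquad z_k^+-z_{k-1}^+\le \frac C\tau,\qquad 0\le\alpha'\le\frac C{\tau^2}. \tag{2.4}
$$

The closed levels at time $t$ therefore form a set $\{1,\dots,y(t)\}$, possibly empty, where $y$ is finite and nonincreasing. We call $y(t)$ the *protection level*. For each $k\le y(0)$ there is a *release date* $\tau_k$ such that level $k$ is closed exactly when $\tau\ge\tau_k$.

In the three theorems below, we assume (A1)–(A3) and $T\ge T_0$, and we consider any equilibrium.

**Theorem 2.2 (Rise of the choke price).** *Let $\mu(t)$ be the mass of small firms at open levels. For almost every $t$,*

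$$
\Big|\tau^2\alpha'(t)-\frac{\gamma\kappa}{2}\Big|\le C\big(\tau^{-1/4}+\mu(t)\big),
\qquad\text{and}\qquad \int_0^T\mu(t)\,\frac{dt}{\tau}\le C .
$$

**Theorem 2.3 (Up to the threshold).** *If $\kappa<1$, then $y(t)\le C$ for all $t$. If $\kappa=1$, then $y(t)=o(\log\tau)$ as $\tau\to\infty$.*

**Theorem 2.4 (Above the threshold).** *If $\kappa>1$, the small firms sell nothing while $\tau\ge C$. There is a number $P(\kappa)>0$, depending on $\kappa$ alone, such that*

$$
\frac{\tau_{k+1}}{\tau_k}=e^{P(\kappa)}+o(1)\quad(k\to\infty),\qquad\quad
y(t)=\frac{1+o(1)}{P(\kappa)}\,\log\tau\quad(\tau\to\infty).
$$

*With $\omega=\sqrt{\kappa-1}$,*

$$
\max\Big\{\frac2\omega\arctan\frac1\omega,\ \ \frac{2\pi}{\omega}-2-32\kappa\Big\}\le P(\kappa)<\frac{2\pi}{\omega}. \tag{2.5}
$$

*In particular, $P(\kappa)=2\pi/\sqrt{\kappa-1}+O(1)$ as $\kappa\downarrow1$.*

**Remark 2.5.** Here is the intuition for the threshold. The lowest open level satisfies approximately
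$$
z'=\frac{\gamma\kappa}{2\tau^2}+\frac{z^2}{2\gamma}.
$$
The substitution $z=-2\gamma u'/u$ turns this into $u''+\kappa u/(4\tau^2)=0$, whose solutions oscillate exactly when $\kappa>1$. Each time a level closes, the next one takes over its equation.

For Theorem 2.2, we show that a firm's sales intensity is nearly a martingale and is close to its inventory divided by $\tau$. For the other two theorems, we run (2.2) away from the deadline in logarithmic time. When $\kappa>1$, the levels near $y$ converge along subsequences to solutions of a limiting chain. A rigidity lemma for that chain forces the logarithms of the release dates to become equally spaced.

## 3 Examples

### 3.1 The Linear Model

For $f(\lambda)=\lambda$ we have $g=2\lambda$, $\gamma=2$ and $\rho=1$. Hence

$$
\kappa=\frac{\epsilon|\nu|}{2+\epsilon|\nu|}<1 .
$$

The linear model is always below the threshold, and it approaches the threshold as $\epsilon\to\infty$, with $\nu$ scaled down in $q$ to keep (A3). Theorem 2.2 also quantifies the rise of the average price $\bar p$ of the firms that have stock, the quantity that [1] compares with airfare data.

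**Corollary 3.1.** *Let $f(\lambda)=\lambda$ and $|\nu|=1$, and assume (A2), (A3) and $T\ge T_0$. Then*

$$
\bar p(t)-\bar p(0)=\frac{1+\epsilon}{2+\epsilon}\Big(\frac1\tau-\frac1{1+T}\Big)+O(\tau^{-5/4}).
$$

*Proof.* Let $\eta=1-m_0$. Then $\bar p=\alpha-Q/\eta$ and $Q=(1-\alpha)/\epsilon$. Estimate (C.3) below gives $1-\eta=O(\tau^{-2})$, and $Q/\eta$ is bounded. Thus $\bar p=(1+1/\epsilon)\alpha-1/\epsilon+O(\tau^{-2})$. Now integrate Theorem 2.2, in which $\mu=0$. ∎

The coefficient does not depend on the inventory distribution. The corollary says nothing about bounded $\tau$, and so it does not exclude a final drop in fares.

### 3.2 Convex Inverse Demand

Let $f(\lambda)=\lambda+\lambda^2$ and $\nu=\theta\delta_{1/10}$. Assumption (A3) reads $\epsilon\theta<7.7$, and

$$
\kappa=\frac{8\epsilon\theta}{13+5\epsilon\theta}.
$$

The transition occurs at $\epsilon\theta=13/3$. Above it, the fraction $1-\theta$ of small firms sits out all but a bounded part of the season.

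Strong competition is not necessary. Fix any $\epsilon>0$ and $\nu=\theta\delta_q$ with $(2+\epsilon\theta)q<1$. Take $g=2\lambda+\varphi$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge0$ is a smooth narrow bump at $q$ with small integral. Then (A1) and (A3) hold, and

$$
\kappa=\frac{\epsilon\theta\,\big(g'(q)+q\,\varphi''(q)\big)}{2\,\big(g'(q)+\epsilon\theta\big)} .
$$

The height of the bump can be chosen to produce any $\kappa>1$. As its integral tends to zero, $f(\lambda)=\int_0^1g(u\lambda)\,du$ tends to $\lambda$ in $C^2$ on bounded intervals.

## 4 Conclusion

Protection levels can arise from competition and random sales alone, with a single fare class and stationary tastes. In the long, undiscounted, scarce market studied here, they grow logarithmically with the remaining time exactly when $\kappa>1$. In that case, the demand curve, the inventories and the strength of competition affect the limiting ratio of release dates only through $\kappa$.

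The results are asymptotic, and near the threshold the ratio $e^{P(\kappa)}$ is very large. We have no closed form for $P$, and we do not determine the exact growth of $y$ at $\kappa=1$. We also do not treat discounting. Since it works against waiting, we expect an interest rate $r>0$ to cut off the sequence of release dates at $\tau$ of order $r^{-1/2}$.

## Appendix A. The Demand System

Let a representative consumer have the quasilinear utility

$$
\int\Big(\lambda_i-\int_0^{\lambda_i}f(u)\,du-p_i\lambda_i\Big)di-\frac\epsilon2\Big(\int\lambda_i\,di\Big)^2 .
$$

The first-order conditions for $\lambda_i\ge0$ give (2.1). For $f(\lambda)=\lambda$, count a closed firm as quoting $\alpha$, the lowest price at which it sells nothing. Then $Q=\eta(\alpha-\bar p)$, and so

$$
\alpha=\frac1{1+\epsilon\eta}+\frac{\epsilon\eta}{1+\epsilon\eta}\,\bar p .
$$

Thus (2.1) is the intensity of [1]. This passage between prices and quantities is as in [Chan and Sircar (2015), 7].

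## Appendix B. Proof of Proposition 2.1

Derivatives of Lipschitz functions are understood almost everywhere. Put $w_k=\Delta V_k$, $w_0=\infty$ and $\bar\lambda=h(1)$.

### B.1 Concavity and existence

Fix any continuous $\alpha\le1$. Then

$$
\frac{dw_k}{d\tau}=H(\alpha-w_k)-H(\alpha-w_{k-1}),\qquad w_k|_{\tau=1}=0 .
$$

By induction on $k$, the function $0$ is a subsolution of this scalar equation and $w_{k-1}$ is a supersolution. Hence $0\le w_k\le w_{k-1}$ and $dw_k/d\tau\ge0$. This concavity is classical; see [12] and [Zhao and Zheng (2000), 19]. It gives $kw_k\le V_k\le H(1)\tau$ and $\lambda_k\le\bar\lambda$.

Given $\alpha\in C([0,T];[0,1])$, solve the HJB and Kolmogorov equations. Let $\tilde\alpha(t)\in(0,1]$ be the unique root of

$$
x+\epsilon\sum_km_k(t)\,h(x-w_k(t))=1 .
$$

The left side has slope at least one in $x$. The functions $m_k$ and $w_k$ are Lipschitz uniformly in $\alpha$, and $h$ is Lipschitz on $(-\infty,1]$. So $\tilde\alpha$ is uniformly Lipschitz. The map $\alpha\mapsto\tilde\alpha$ is continuous, and Schauder's theorem gives an equilibrium.

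In any equilibrium $Q\ge0$, so $\alpha\le1$. Therefore $\alpha$ is the root above, which makes it positive and Lipschitz.

### B.2 Monotonicity in time

The HJB equation gives

$$
z_k'=\alpha'+H(z_k)-H(z_{k-1}). \tag{B.1}
$$

Let $\mathcal L\phi_k=\phi_k'+\lambda_k(\phi_{k-1}-\phi_k)$ be the space-time generator of the inventory process. Put $d_k=\lambda_k-\lambda_{k-1}$ and $\chi_k=\mathbf 1_{\{z_k>0\}}/g'(\lambda_k)$, with $d_0=0$. We have $\lambda_k'=\chi_kz_k'$ and $H(z_k)-H(z_{k-1})=\int_{\lambda_{k-1}}^{\lambda_k}ug'(u)\,du$. Therefore

$$
\mathcal L\lambda_k=\chi_k\alpha'-B_k,\qquad
B_k=\frac1{g'(\lambda_k)}\int_{\lambda_{k-1}}^{\lambda_k}\big[\lambda_kg'(\lambda_k)-ug'(u)\big]du . \tag{B.2}
$$

By (A1), $B_k\ge0$ and $B_k=\frac12\rho(\lambda_k)d_k^2+O(d_k^3)$. Since $\alpha'=-\epsilon Q'=-\epsilon\sum_km_k\mathcal L\lambda_k$, we obtain

$$
\alpha'=\frac{\epsilon\sum_km_kB_k}{1+\epsilon\sum_km_k\chi_k}\ge0 . \tag{B.3}
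$$

By (B.1), each $z_k$ is nondecreasing in $t$.

### B.3 The upper bound on the gaps

Let $\delta_k=z_k^+-z_{k-1}^+$. Choose $c_H>0$ with $H''\ge c_H$ on $(0,1]$, and put $u=C_0/\tau$ with $C_0=\max\{1,2/c_H\}$. Then $u'\le c_Hu^2/2$ and $\delta_k(T)\le u(T)$.

We show that $\delta_k\le u$ by induction on $k$. Consider a time at which $\delta_k>u$. If $z_{k-1}\le0$, then $\delta_k'=z_k'\ge H(z_k)\ge c_H\delta_k^2/2$. If $z_{k-1}>0$, convexity and the induction hypothesis give

$$
\delta_k'=H(z_k)-2H(z_{k-1})+H(z_{k-2})\ge\lambda_{k-1}(\delta_k-\delta_{k-1})+\tfrac12c_H\delta_k^2\ge\tfrac12c_H\delta_k^2 .
$$

So $\delta_k-u$ increases wherever it is positive. It is nonpositive at $T$, and hence it is never positive.

It follows that $d_k\le C/\tau$ and $B_k\le C/\tau^2$. Then (B.3) gives $\alpha'\le C/\tau^2$. ∎

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 2.2

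#### C.1.1 Approximate martingales

Let $X$ be the inventory of a firm, and put $\Lambda_t=\lambda_{X_t}(t)$ and $Y_k=\tau\lambda_k-k$. We have the identities
$$
\mathcal Ld_k=\mathcal L\lambda_k-\mathcal L\lambda_{k-1}+d_kd_{k-1},\qquad \mathcal LY_k=\tau\mathcal L\lambda_k .
$$
Together with (B.2) and (2.4), they give

$$
\mathcal L\lambda=O(\tau^{-2}),\qquad \mathcal L(\tau d)=O(\tau^{-1}),\qquad \mathcal LY=O(\tau^{-1}). \tag{C.1}
$$

For $t\le t'$, write $\tau'=1+T-t'$. The jumps of $\Lambda$ have size at most $C/\tau$, and the sales process can be obtained by thinning a Poisson process $\Pi$ of rate $\bar\lambda$. The Burkholder–Davis–Gundy inequality gives, for any starting point $(t,k)$,

$$
\mathbb E_{t,k}|\Lambda_{t'}-\Lambda_t|^4\le \frac{C}{\tau'^4}+C\,\mathbb E\Big(\int_t^{t'}\frac{d\Pi_u}{(1+T-u)^2}\Big)^2\le\frac C{\tau'^2}. \tag{C.2}
$$

#### C.1.2 Intensity as a function of inventory

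Put $v_k=\alpha-g(\lambda_k)=\min\{\alpha,w_k\}$.

**Lemma C.1.** *Fix $c_*>0$, and allow the constants to depend on it. For all $k$ and $t$:*

*(a) $\tau\lambda_k\le k+C\log2\tau$.*

*(b) If $v_k\ge c_*$, then $|\tau\lambda_k-k|\le C\log2\tau$.*

*(c) If $v_k\ge c_*$ and $\lambda_k\ge c_*$, then $|\tau d_k-1|\le C\tau^{-1/4}$.*

*Proof.* Dynkin's formula and (C.1) give
$$
Y_k(t)=-\mathbb E_{t,k}X_T+O(\log2\tau),
$$
which proves (a).

For (b), it suffices to show that $\mathbb P_{t,k}(X_T\ge j)\le C/j^2$ for $1\le j\le k$. By (2.4), $k\le H(1)\tau/c_*$. Define $t'$ by $\tau'=c_*j/(2H(1))$, so that $\tau'\le\tau/2$. If $\tau'<1$, then $j$ is bounded and there is nothing to prove. Otherwise, on the event $\{X_T\ge j\}$ we have
$$
v_{X_{t'}}(t')\le H(1)\tau'/j=c_*/2 .
$$
Since $\alpha$ is nondecreasing, this forces $g(\Lambda_{t'})-g(\Lambda_t)\ge c_*/2$. By (C.2), the probability is at most $C/j^2$.

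For (c), we may assume that $\tau$ is large. Put $\ell=\tau^{2/3}$. Outside an event of probability at most $e^{-c\ell}$, there are at most $2\bar\lambda\ell$ sales in $[t,t+\ell]$. The derivatives $\lambda_j'$ and the jumps of $\Lambda$ are $O(1/\tau)$. So outside that event, $\Lambda$ and $v_X$ stay above $c_*/2$, and (b) gives $|Y_X|\le C\log\tau$ throughout the interval. On the exceptional event, $|Y_X|\le C\tau$.

A sale at level $j$ changes $Y$ by $1-\tau d_j$, which is bounded. The isometry for the martingale part of $Y_X$ gives

$$
\mathbb E_{t,k}\int_t^{t+\ell}\Lambda_{t'}\big(1-\tau'd_{X_{t'}}(t')\big)^2dt'\le C\log^2\tau .
$$

Hence $\mathbb E_{t,k}|1-\tau'd_{X_{t'}}(t')|\le C\ell^{-1/2}\log\tau$ for some $t'\in[t,t+\ell]$. By (C.1),
$$
\mathbb E_{t,k}\big[\tau'd_{X_{t'}}(t')\big]=\tau d_k(t)+O(\ell/\tau).
$$
Both errors are $O(\tau^{-1/4})$. ∎

#### C.1.3 The large firms

Lemma C.1(a) at $t=0$ gives $Q(0)\le\int q\,d\nu+o(1)$ and $\lambda_{\lceil qT\rceil}(0)\le q+o(1)$ as $T\to\infty$. By (A3), for $T\ge T_0$ there is $c_0>0$ such that

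$$
\alpha(t)\ge\alpha(0)\ge g(q_+)+c_0,\qquad v_{\lceil qT\rceil}(0)\ge c_0 .
$$

Lemma C.1(b) then gives $\lambda_{\lceil qT\rceil}(0)=q+O(T^{-1}\log T)$. By (C.2), a large firm of type $q$ satisfies

$$
\mathbb E|\Lambda_t-q|^4\le C\tau^{-2}. \tag{C.3}
$$

So Lemma C.1(c) applies at $(t,X_t)$ with probability $1-O(\tau^{-2})$. It follows that

$$
\tau^2\,\mathbb EB_{X_t}=\tfrac12\rho(q)+O(\tau^{-1/4}),\qquad \mathbb E\chi_{X_t}=\frac1{g'(q)}+O(\tau^{-1/2}).
$$

#### C.1.4 The small firms

The small firms add a term in $[0,C\mu/\tau^2]$ to the numerator of (B.3), and a term in $[0,C\mu]$ to its denominator. This proves the first estimate of the theorem. It also shows that $\alpha'\ge c/\tau^2$ whenever $\tau\ge\tau_*$, for a constant $\tau_*$.

Suppose that level $k$ is open at a time $t$ with $\tau\ge4\tau_*$. For $\tau'\in[\tau/4,\tau/2]$, equation (B.1) gives
$$
z_k(t')\ge\alpha(t')-\alpha(t)\ge c/\tau .
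$$
A firm at this level therefore makes a sale while $\tau'\in[\tau/4,\tau]$ with probability at least $c$. Hence $\mu(t)$ is at most $C$ times the total sales of the small firms in that window.

Now integrate against $d\tau/\tau$. Each sale is counted with weight at most $\log4$, and the small firms sell at most $J$ tickets in total. The range $\tau\le4\tau_*$ contributes a constant. ∎

### C.2 Proof of Theorem 2.3

#### C.2.1 Logarithmic time

Put $s=\log\tau\in[0,S]$, where $S=\log(1+T)$, and let $a_k(s)=\tau z_k/\gamma$. A dot denotes $d/ds$. We have $H(z)=z^2/(2\gamma)+O(z^3)$ on $[0,1]$. So (B.1) and Theorem 2.2 give

$$
\dot a_k=a_k-\frac\kappa2-\frac{(a_k^+)^2}2+\frac{(a_{k-1}^+)^2}2+O\big(e^{-s/4}+\mu+(a_k^+)^3e^{-s}\big). \tag{C.4}
$$

By (2.4), $a_k^+-a_{k-1}^+\le C$. A closed level has $\lambda_k=0$ and $v_k=\alpha\ge c_0$, so Lemma C.1(b) gives

$$
y\le C(1+s). \tag{C.5}
$$

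#### C.2.2 The lower bound on the gaps

**Lemma C.2.** *If $2\le k\le e^{s/4}$, then $a_k(s)-a_{k-1}(s)\ge1-Ce^{-s/4}$.*

*Proof.* Let $D_k=z_k-z_{k-1}\ge0$, so that $D_1=\infty$. For $k\ge2$,
$$
\frac{dD_k}{d\tau}=-H(z_k)+2H(z_{k-1})-H(z_{k-2}).
$$
This yields two inequalities:

$$
\frac{dD_k}{d\tau}\ge-\bar\lambda D_k+H(z_{k-1})-H(z_{k-2}), \tag{C.6}
$$

$$
\frac{dD_k}{d\tau}\ge-D_k^2\sup_{(-\infty,z_k]}H''\qquad\text{whenever } D_k\le D_{k-1}. \tag{C.7}
$$

*Step 1: a bound at one time for each level.* Fix $L\ge\max\{2,2C_0/c_0\}$ and consider the time $\tau=Lk$. There $z_k^+\le C_0/L$, so $v_k\ge c_0/2$. For large $k$, Lemma C.1(b) gives $\lambda_k\ge1/(2L)$, and Lemma C.1(c) then gives $D_k\ge c/\tau$.

For the finitely many remaining $k$, note that $z_j(T)\ge c_0$ and $|z_j'|\le C$. Thus all $z_j$ exceed $c_0/2$ on an interval $1\le\tau\le1+c$. On this interval, the source term in (C.6) is at least $c$ for $k=2$, and at least $cD_{k-1}$ for $k\ge3$. By induction, $D_k\ge c_k(\tau-1)^{k-1}$ there, for constants $c_k>0$. Afterwards $D_k$ decays at most exponentially, again by (C.6). So $D_k\ge c/\tau$ at $\tau=Lk$ for every $k\ge2$ with $Lk\le1+T$.

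*Step 2: propagation.* Decrease $c$ so that $c\sup_{(-\infty,1]}H''\le1$. Suppose that $D_{k-1}\ge c/\tau$ for $\tau\ge L(k-1)$. By (C.7), on $\tau\ge Lk$ the function $D_k-c/\tau$ is nondecreasing in $\tau$ wherever it is negative. It is nonnegative at $\tau=Lk$, so it remains nonnegative. By induction, $D_k\ge c/\tau$ whenever $\tau\ge Lk$.

*Step 3: the constant.* We may assume that $s$ is large. Work on the interval $[s/2,s]$, with levels $k\le e^{s/4}$. Step 2 applies there, and $z_k\le C_0e^{-s/4}$. The supremum in (C.7) is thus at most $(1+\beta)/\gamma$, where $\beta=Ce^{-s/4}$. So $A_k=a_k-a_{k-1}$ satisfies
$$
\dot A_k\ge A_k-(1+\beta)A_k^2\qquad\text{whenever }A_k\le A_{k-1}.
$$
By induction on $k$, each $A_k$ stays above the solution of $\dot u=u-(1+\beta)u^2$ with $u(s/2)=c/\gamma$. That solution satisfies $u(s)\ge1-Ce^{-s/4}$. ∎

#### C.2.3 Counting the closed levels

Let $s_k=\log\tau_k$ and $s_0=0$. Call $[s_{k-1},s_k]$ the $k$-th *stage*. The last stage, $[s_{y(0)},S]$, may be incomplete. During the $k$-th stage we have $a_{k-1}\le0\le a_k\le C$, and (C.4) becomes

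$$
\big|\,2\dot a_k+(a_k-1)^2+\kappa-1\,\big|\le\zeta(s),\qquad \zeta=C(e^{-s/4}+\mu),\qquad\int_0^S\zeta\,ds\le C . \tag{C.8}
$$

By (C.5) and Lemma C.2,

$$
a_k(s_{k-1})\ge1-o(1)\qquad\text{as }k\to\infty. \tag{C.9}
$$

Fix $\beta\in(0,1/2)$. For $k\ge k_\beta$, during a complete stage $a_k$ crosses $[1-2\beta,1-\beta]$ downward. Integrating (C.8) over the crossing gives

$$
2\beta\le(\kappa-1+4\beta^2)^+(s_k-s_{k-1})+\int_{s_{k-1}}^{s_k}\zeta\,ds .
$$

Summing over $k$, we obtain

$$
y\le k_\beta+\frac{(\kappa-1+4\beta^2)^+\,s+C}{2\beta}.
$$

If $\kappa<1$, take $2\beta=\sqrt{1-\kappa}$. If $\kappa=1$, then $y\le2\beta s+C_\beta$ for every $\beta\in(0,1/2)$. ∎

### C.3 Proof of Theorem 2.4

#### C.3.1 The lengths of the stages

Let $\kappa>1$. Integrating (C.8) shows that every stage, complete or not, has length at most a constant $C_*$. So levels $1,\dots,J$ are closed for $s>JC_*$. This proves the claim about the small firms, and it shows that $\mu=0$ in this range.

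Since $|\dot a_k|\le C$ during the $k$-th stage, (C.9) shows that complete stages with large $k$ have length at least $c$.

#### C.3.2 The limiting chain

A *ladder* is a family $(b_j)_{j\le0}$ of continuous functions on $\mathbb R$, together with times $\sigma_j$, that has the following properties:

1. $b_j>0$ on $(-\infty,\sigma_j)$, and $b_j=0$ on $[\sigma_j,\infty)$.
2. On $(-\infty,\sigma_j)$, we have $\ 2\dot b_j=b_{j-1}^2-(b_j-1)^2-\omega^2$.
3. On $(-\infty,\sigma_{j-1}]$, we have $b_j\ge b_{j-1}+1$.
4. The differences $b_j-b_{j-1}$ are bounded above, uniformly in $j$ and $s$.

This definition involves no parameter other than $\kappa$. Put

$$
\Theta(x)=\int_0^x\frac{2\,du}{(u-1)^2+\omega^2},\qquad x_*=1+\frac1{16\kappa}.
$$

On $[\sigma_{j-1},\sigma_j]$ the equation for $b_j$ is autonomous, and $b_j(s)=\Theta^{-1}(\sigma_j-s)$.

**Lemma C.3.** *Every ladder satisfies $b_j(\sigma_{j-1})\ge x_*$. Hence $\Theta(x_*)\le\sigma_j-\sigma_{j-1}<2\pi/\omega$.*

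*Proof.* Consider the final descent of $x=b_{j-1}$ from $1/2$ to $0$. Property 3 gives $b_{j-2}=0$ during this descent. So $|\dot x|\le\kappa/2$, and the descent lasts at least $1/\kappa$. The excess $E=b_j-x-1\ge0$ satisfies

$$
\dot E=\tfrac12(1-x)^2-xE-\tfrac12E^2 .
$$

The right side is at least $1/16$ as long as $E\le1/10$. Therefore $E\ge1/(16\kappa)$ at time $\sigma_{j-1}$. ∎

Now take any sequence of equilibria, and levels $k_n\to\infty$ with $k_n\le y(0)$ in the $n$-th equilibrium. By (C.5), $s_{k_n}\to\infty$. For $j\le0$ and $s\le0$, consider the functions
$$
a^+_{k_n+j}(s_{k_n}+s).
$$
The stage lengths lie in $[c,C_*]$ and the gaps $a_k^+-a_{k-1}^+$ are at most $C$. So these functions are bounded and uniformly Lipschitz on bounded intervals.

Along a subsequence they converge locally uniformly, and $s_{k_n+j}-s_{k_n}\to\sigma_j$, where $\sigma_0=0$. Extend the limits by zero to $s>0$. Property 2 follows from (C.4), property 3 from Lemma C.2 and (C.5), and property 4 from (2.4). Positivity in property 1 follows from property 3 and the autonomous equation on $[\sigma_{j-1},\sigma_j]$. Thus the limit is a ladder.

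#### C.3.3 Rigidity

**Lemma C.4.** *Let $b$ and $\tilde b$ be ladders with $\tilde\sigma_j\le\sigma_j$ for all $j\le0$ and $\tilde\sigma_0=\sigma_0$. Then $\tilde\sigma_j=\sigma_j$ for all $j\le0$.*

*Proof.* Put $u_j=\tilde b_j-b_j$, $\vartheta=\Theta(x_*)$ and $\xi_j(s)=\sigma_j-\vartheta-s$. By Lemma C.3, $\xi_{j-1}\le\xi_j-\vartheta$. Constants in this proof may depend on the two ladders.

*Step 1: bounds.* If $\xi_j\le0$, Lemma C.3 gives

$$
\tilde b_j=\Theta^{-1}\big((\tilde\sigma_j-s)^+\big)\le\Theta^{-1}\big((\sigma_j-s)^+\big)=b_j,
$$

so $u_j\le0$. If $\xi_j>0$, we claim that

$$
b_j-1\ge c_1(1+\xi_j),\qquad u_j\le C(1+\xi_j), \tag{C.10}
$$

for some $c_1>0$. The second bound follows from property 4 and the lower bound on the stage lengths.

For the first bound, note that $b_j(s)\ge n$ when $s\le\sigma_{j-n}$. By the upper bound on the stage lengths, it suffices to show that $b_j\ge1+c$ whenever $\xi_j>0$. There are three cases.

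- If $s\ge\sigma_{j-1}$, then $b_j(s)>x_*$.
- If $s<\sigma_{j-1}$ and $b_{j-1}(s)>\min\{\omega,1/2\}$, property 3 suffices.
- Otherwise $b_{j-1}\le\omega$ on all of $[s,\sigma_{j-1}]$. Then $b_j$ is nonincreasing there by property 2, and $b_j(s)\ge x_*$.

*Step 2: a differential inequality.* Let $R_j=(b_j+\tilde b_j)/2-1$. For $s<\tilde\sigma_j$,

$$
\dot u_j=-R_ju_j+\tfrac12\big(\tilde b_{j-1}^2-b_{j-1}^2\big). \tag{C.11}
$$

If $u_{j-1}>0$, then both $b_{j-1}$ and $\tilde b_{j-1}$ are positive by Step 1, and property 3 gives $(b_{j-1}+\tilde b_{j-1})/2\le R_j$. Hence, wherever $u_j>0$,

$$
\dot u_j\le R_j\,(u_{j-1}^+-u_j),\qquad R_j\ge c_1(1+\xi_j). \tag{C.12}
$$

*Step 3: a barrier.* Choose $N>0$ with $c_1(e^{N\vartheta}-1)\ge2N$, and put $c_2=\frac{c_1}4e^{-2N/(c_1\vartheta)}$. Let $\Psi(\xi)=0$ for $\xi\le0$, and

$$
\Psi(\xi)=1+\frac{c_1}{4N}\big(1-e^{-N\xi}\big)+c_2\,\xi\qquad\text{for }\xi>0 .
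$$

For small $\beta>0$ we have

$$
\Psi'(\xi)+\beta\Psi(\xi)\le c_1(1+\xi)\big[\Psi(\xi)-\Psi(\xi-\vartheta)\big]\qquad\text{for }\xi>0. \tag{C.13}
$$

Indeed, for $\xi\le\vartheta$ the right side is at least $c_1\Psi$, while $\Psi'\le c_1/2$. For $\xi>\vartheta$, the right side is at least
$$
\tfrac{c_1}2e^{-N\xi}+c_1c_2\vartheta(1+\xi).
$$
Considering separately $\xi\le2/(c_1\vartheta)$ and $\xi>2/(c_1\vartheta)$, we find that
$$
c_2\le\tfrac{c_1}4e^{-N\xi}+\tfrac12c_1c_2\vartheta(1+\xi).
$$
So the right side of (C.13) exceeds $\Psi'$ by at least $\frac12c_1c_2\vartheta(1+\xi)$, which is at least $\beta\Psi$ for small $\beta$.

*Step 4: ordering.* Fix $s_*$, and for $s\ge s_*$ put
$$
\psi_j(s)=C_1e^{-\beta(s-s_*)}\Psi(\xi_j(s)).
$$
By (C.10), we can choose $C_1$ independent of $s_*$ such that $u_j(s_*)\le\psi_j(s_*)$ for all $j$.

We claim that $u_j\le\psi_j$ on $[s_*,\infty)$. For very negative $j$ this follows from Step 1, because $\xi_j\le0$ there. Suppose that it holds for $j-1$. Wherever $u_j>\psi_j$, we have $\xi_j>0$, and (C.12) and (C.13) give

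$$
\dot u_j\le R_j(\psi_{j-1}-\psi_j)\le\dot\psi_j .
$$

So the claim holds for $j$. Letting $s_*\to-\infty$, we conclude that $u_j\le0$ everywhere.

*Step 5: equality.* We have $u_0\le0$ and $u_0(\sigma_0)=0$, and the forcing term in (C.11) is nonpositive. Variation of constants on $[s,\sigma_0]$ shows that this forcing term vanishes on $(-\infty,\sigma_0)$. Thus $\tilde b_{-1}=b_{-1}$ and $\tilde\sigma_{-1}=\sigma_{-1}$. Repeating the argument for $j=-1,-2,\dots$ proves the lemma. ∎

#### C.3.4 Convergence of the ratios

Let $P_k^+$ and $P_k^-$ be the supremum and the infimum of $s_k-s_{k-1}$. Both are taken over all $T\ge T_0$, all inventories of the small firms, and all equilibria with $y(0)\ge k$. Put
$$
P^+=\limsup_{k\to\infty} P_k^+,\qquad P^-=\liminf_{k\to\infty} P_k^- .
$$
Both numbers lie in $[c,C_*]$.

Choose a sequence of equilibria and levels along which $P^+$ is attained in the limit. By Section C.3.2, it yields a ladder with $\sigma_0=0$ and

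$$
\sigma_j-\sigma_{j-1}\le P^+\quad\text{for all }j\le0,\qquad \sigma_0-\sigma_{-1}=P^+ .
$$

The shifted family $b_{j-1}(\,\cdot-P^+)$ is also a ladder. Its times are $\sigma_{j-1}+P^+\ge\sigma_j$, with equality at $j=0$. Lemma C.4 gives $\sigma_j=jP^+$ for all $j\le0$. The same argument, with the inequalities reversed, gives a ladder with times $jP^-$.

Any two ladders with times $jP$ and $j\tilde P$ are ordered and agree at $j=0$. Lemma C.4 therefore forces $P=\tilde P$. It follows that $P^+=P^-$, and that this common value depends only on $\kappa$. We call it $P(\kappa)$. This proves that $\tau_{k+1}/\tau_k\to e^{P(\kappa)}$ uniformly.

Consequently $s_k=kP(\kappa)+o(k)$. When $y=k$ we have $s_k\le s\le s_k+C_*$, which gives the formula for $y$.

Finally, Lemma C.3 gives $\Theta(x_*)\le P(\kappa)<2\pi/\omega$. We have $\Theta(x_*)\ge\Theta(1)=\frac2\omega\arctan\frac1\omega$, and

$$
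\frac{2\pi}\omega-\Theta(x_*)\le\int_{-\infty}^0\frac{2\,du}{(u-1)^2}+\int_{x_*}^\infty\frac{2\,du}{(u-1)^2}=2+32\kappa .
$$

This proves (2.5). ∎
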